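\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bd}{\boldsymbol{\delta}}
\DeclareMathOperator{\Dice}{Dice}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\dice}{dice}
\DeclareMathOperator{\iou}{iou}

\title{RankSEG in One Identity:\\ A Simpler Proof of the Bayes Segmentation Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation methods are commonly scored by the Dice and IoU metrics. For conditionally independent labels, the main theorem of Dai and Li (2023) describes every Dice-optimal rule: it keeps the most probable pixels, and their number maximizes an explicit Poisson-binomial criterion. Existing proofs obtain the ranking by comparing two pixels, and then derive the criterion by a separate calculation. In this paper, we obtain both from one identity. Written with the generating function of the foreground volume, the contribution of a pixel is a strictly increasing function of its probability, and this function is the same for all pixels. No exchange of pixels and no case analysis is needed. The proof covers every smoothing parameter $\gamma \geq 0$, allows tied probabilities, and needs only that each label be independent of the sum of the others. The same device gives the Bayes rule for IoU. We also give a short proof of the excess risk bounds for both metrics, with the constant $2/(1+\gamma)$, which is best possible for every $\gamma>0$.
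\end{abstract}

\section{Introduction}

In binary segmentation, one observes an image $\mb{X} \in \mathbb{R}^d$ and predicts its pixel labels $\mb{Y} \in \{0,1\}^d$. A \textit{segmentation rule} is a measurable map $\bd: \mathbb{R}^d \to \{0,1\}^d$, and its \textit{mask} at $\mb{x}$ is the set $I(\bd(\mb{x})) = \{j : \delta_j(\mb{x}) = 1\}$. Given a smoothing parameter $\gamma \geq 0$, a mask $A \subseteq \{1, \dots, d\}$ is scored against a label vector $\mb{y}$ by
\begin{equation}
\label{eqn:scores}
\dice(A, \mb{y}) = \frac{2\sum_{j \in A} y_j + \gamma}{|A| + \|\mb{y}\|_1 + \gamma},
\qquad
\iou(A, \mb{y}) = \frac{\sum_{j \in A} y_j + \gamma}{|A| + \sum_{j \notin A} y_j + \gamma}.
\end{equation}
The metrics $\Dice_\gamma(\bd)$ and $\IoU_\gamma(\bd)$ are the expectations of these scores at $A = I(\bd(\mb{X}))$ and $\mb{y} = \mb{Y}$. The fraction $0/0$ can occur only when $\gamma = 0$. We give it one fixed value $\kappa \in [0,1]$ throughout, which covers both usual conventions.

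The RankSEG framework of \citet{dai2023} rests on their Theorem 1, which characterizes the maximizers of $\Dice_\gamma$. That theorem makes two assertions. The \textit{ranking} assertion says that an optimal mask consists of the pixels with the largest probabilities $p_j(\mb{x}) = \PP(Y_j = 1 \mid \mb{X} = \mb{x})$. The \textit{volume} assertion gives a formula for the size of this mask. We show that the ranking can be read off from the volume calculation, so that it needs no argument of its own.

\subsection{Existing proofs}
\label{sec:existing}

For $\gamma = 0$ the Dice score is the $F_1$-measure, for which the ranking assertion goes back to \citet{lewis1995} and \citet{jansche2007}. \citet{natarajan2015} extended it to metrics that increase with the number of true positives. Exact evaluation of the expected score was studied by \citet{chai2005}, \citet{jansche2007} and \citet{ye2012}; the last of these works with the coefficients of the Poisson-binomial generating function. The recent extensions of RankSEG \citep{wang2025,wang2026} quote the ranking from \citet{dai2023}.

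The proofs known to us are of two types. To describe them, condition on $\mb{X} = \mb{x}$, let $\Gamma = \|\mb{Y}\|_1$, and write $\Gamma_{-j} = \Gamma - Y_j$ and $\Gamma_{-ij} = \Gamma - Y_i - Y_j$.

\medskip
\noindent\textbf{Exchange of two labels.} Among masks of size $\tau \geq 1$, the expected score is additive, with pixel $j$ contributing $s_j = \E\big(2Y_j/(\tau + \gamma + \Gamma)\big)$. This observation needs no independence \citep{dembczynski2011}, and we use it as well. \citet[Appendix D.1]{dai2023} then take two pixels and split the label vectors according to the values of $(Y_i, Y_j)$. They cancel the vectors with $Y_i = Y_j$ and factorize the probabilities of the rest, which gives
\begin{equation}
\label{eqn:exchange}
s_i - s_j = (p_i - p_j)\, \E\Big( \frac{2}{\tau + \gamma + 1 + \Gamma_{-ij}} \Big).
\end{equation}
A similar pairing appears in \citet[Proposition 4]{jasinska2020}. The volume criterion is then found by a second calculation, which involves $\Gamma_{-j}$.

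\medskip
\noindent\textbf{Exchange of two probabilities.} \citet{nguyen2020} show that the expected $F_1$-measure increases in $p_j$ when pixel $j$ is selected and decreases in $p_j$ when it is not. The ranking follows by interchanging the probabilities of a misordered pair. This route requires the two monotonicity statements, a check of strictness if all maximizers are to be identified, and again a separate calculation of the criterion.

\subsection{Our contribution}

The Bayes rules below are due to \citet{dai2023} and the earlier authors just named. What we add is the following.

\begin{enumerate}
\item We prove the Bayes rule for Dice (Theorem \ref{thm:dice}), in both directions and with its volume formula, from a single identity. The comparison of two pixels, which is the main step of the existing proofs, is removed.
\item We show that this proof uses strictly less independence. It applies to some correlated labels for which \eqref{eqn:exchange} is false (Lemma \ref{lem:indep}).
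\item We give short proofs of the Bayes rule for IoU (Lemma \ref{lem:iou}) and of the excess risk bounds (Theorems \ref{thm:risk} and \ref{thm:risk_iou}), the latter with a constant that is optimal for $\gamma > 0$.
\end{enumerate}

Our tool is classical: a reciprocal moment is an integral of a generating function \citep{chao1972}. \citet[Lemma 18]{dai2023} use this fact to bound such moments. To our knowledge, it has not been used to prove the ranking. None of our proofs relies on a cited result.

\section{Dice-segmentation}

Unless stated otherwise, $Y_1, \dots, Y_d$ are mutually independent given $\mb{X}$. This is the model that \citet[Appendices B.3 and D.1]{dai2023} work with; see also Section \ref{sec:indep}. We drop their assumption that the $p_j(\mb{x})$ are distinct.

\subsection{Bayes segmentation rule}

Call $A$ a \textit{top set} at $\mb{x}$ if $p_i(\mb{x}) \geq p_j(\mb{x})$ for all $i \in A$ and $j \notin A$, and let $J_\tau(\mb{x})$ be any top set of size $\tau$. Let $\Gamma(\mb{x})$ be a sum of independent Bernoulli variables with means $p_1(\mb{x}), \dots, p_d(\mb{x})$. We write $\Gamma_{-j}(\mb{x})$ and $\Gamma_{-A}(\mb{x})$ for this sum without the $j$-th term and without the terms indexed by $A$.

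\begin{theorem}[Bayes rule for Dice; Theorem 1 of \citealp{dai2023}]
\label{thm:dice}
Let $\gamma \geq 0$. A rule $\bd^*$ maximizes $\Dice_\gamma$ if and only if, for almost every $\mb{x}$, its mask is a top set whose size maximizes
\begin{equation}
\label{eqn:criterion}
\pi_\tau(\mb{x}) = \sum_{j \in J_\tau(\mb{x})} \sum_{l=0}^{d-1} \frac{2 p_j(\mb{x})\, \PP\big(\Gamma_{-j}(\mb{x}) = l\big)}{\tau + l + \gamma + 1} + \sum_{l=0}^{d} \frac{\gamma}{\tau + l + \gamma}\, \PP\big(\Gamma(\mb{x}) = l\big)
\end{equation}
over $\tau \in \{0, \dots, d\}$. The value $\pi_\tau(\mb{x})$ does not depend on the choice of $J_\tau(\mb{x})$.
\end{theorem}

Here ``almost every'' refers to the law of $\mb{X}$. When the probabilities are distinct, there is one top set of each size, and we recover the original statement.

\subsection{Proposed argument}

Let $G(t) = \E(t^\Gamma)$. Removing pixel $j$ from $\Gamma$ divides $G(t)$ by $1 - (1-t)p_j$. Since $1/(b+1) = \int_0^1 t^b\,dt$ for $b \geq 0$, it follows that
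\begin{equation}
\label{eqn:key}
s_j = \E\Big( \frac{2p_j}{\tau + \gamma + 1 + \Gamma_{-j}} \Big) = \int_0^1 2t^{\tau + \gamma} G(t)\, \frac{p_j}{1 - (1-t)p_j}\, dt.
\end{equation}

Both assertions of Theorem \ref{thm:dice} are visible in \eqref{eqn:key}. First, the middle expression is the $j$-th summand of the criterion \eqref{eqn:criterion}. Second, the weight $2t^{\tau+\gamma}G(t)$ is positive and common to all pixels of the image, while a larger $p_j$ makes the numerator of the last fraction larger and its denominator smaller. Thus the contributions are ordered exactly as the probabilities are. Appendix \ref{sec:proof_dice} gives the complete proof.

\subsection{The role of independence}
\label{sec:indep}

The identity \eqref{eqn:key} separates just one label from the total. This makes the theorem valid in a larger class of models.

\begin{lemma}
\label{lem:indep}
\leavevmode
\begin{enumerate}
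\item[(i)] Theorem \ref{thm:dice} holds as stated if, for each $j$, the label $Y_j$ is independent of $\sum_{k \neq j} Y_k$ given $\mb{X}$.
\item[(ii)] There is a distribution satisfying the condition in (i) under which two labels are correlated given $\mb{X}$ and \eqref{eqn:exchange} fails.
\item[(iii)] Theorem \ref{thm:dice} can fail if the labels are only pairwise independent given $\mb{X}$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) show that \eqref{eqn:key} is not a rearrangement of the exchange identity. Part (iii) concerns the wording of the hypothesis. \citet{dai2023} write it as $Y_i \perp Y_j \mid \mb{X}$ for $i \neq j$, but their proof factorizes the whole conditional law. The purely pairwise reading would make the theorem false.

\section{Further theory}

We now turn to the other principal results of RankSEG.

\subsection{Excess risk of the plug-in rule}

Let $\widehat{\mb{q}}: \mathbb{R}^d \to [0,1]^d$ be a measurable estimate of $\mb{p} = (p_1, \dots, p_d)$. The \textit{RankDice} rule is the rule of Theorem \ref{thm:dice} computed from $\widehat{\mb{q}}$ in place of $\mb{p}$, with ties broken in any measurable way.

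\begin{theorem}[Excess risk for Dice]
\label{thm:risk}
For $\gamma \geq 0$, the RankDice rule $\widehat{\bd}$ satisfies
\[
\Dice_\gamma(\bd^*) - \Dice_\gamma(\widehat{\bd}) \leq \frac{2}{1+\gamma}\, \E \big\| \widehat{\mb{q}}(\mb{X}) - \mb{p}(\mb{X}) \big\|_1 .
\]
If $\gamma > 0$ or $\kappa = 1$, no smaller constant is valid for all $d$, $\mb{p}$ and $\widehat{\mb{q}}$.
\end{theorem}

This contains Theorem 11 of \citet{dai2023}, whose proof bounds the terms of \eqref{eqn:criterion} separately and gives the constant $3$ for $\gamma = 0$ and $3/(1+\gamma) + 2/\gamma$ for $\gamma > 0$. We instead couple the labels and bound the effect of changing one of them. The coupling is standard, as is the passage from a uniform error bound to a regret bound; related plug-in bounds appear in \citet{dembczynski2017} and \citet{mortier2019}. The case $\widehat{\mb{q}} = \mb{p}$ is the Dice-calibration of RankDice.

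\subsection{From Dice to IoU}

For IoU, the factors of all selected pixels are divided out of $G$ at once. This replaces the stochastic ordering theorem invoked in the original proof.

\begin{lemma}[Bayes rule for IoU; Lemma 13 of \citealp{dai2023}]
\label{lem:iou}
Let $\gamma \geq 0$. A rule $\bd^*$ maximizes $\IoU_\gamma$ if and only if, for almost every $\mb{x}$, its mask is a top set whose size maximizes
\[
\varpi_\tau(\mb{x}) = \sum_{l=0}^{d-\tau} \frac{\gamma + \sum_{j \in J_\tau(\mb{x})} p_j(\mb{x})}{\tau + l + \gamma}\, \PP\big( \Gamma_{-J_\tau(\mb{x})}(\mb{x}) = l \big)
\]
over $\tau \in \{0, \dots, d\}$.
\end{lemma}

The plug-in version of this rule is called \textit{RankIoU}. The next result contains the excess risk bound in Theorem 15 of \citet{dai2023}.

\begin{theorem}[Excess risk for IoU]
\label{thm:risk_iou}
Theorem \ref{thm:risk} remains true with $\IoU_\gamma$, its Bayes rule and RankIoU in place of their Dice counterparts.
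\end{theorem}

\section{Conclusions and future work}

\noindent\textbf{Summary.} The Bayes rule for Dice follows from writing its volume criterion as an integral against $G$. The earlier proofs were already elementary. The saving is that their two-pixel step disappears, together with its cases and its leave-two-out sums, at the price of integrating a power of $t$.

\medskip
\noindent\textbf{Limitation and future work.} (i) Our argument uses the fractional form of the scores in \eqref{eqn:scores}, so it does not recover the ranking principle for all the metrics of \citet{natarajan2015}. (ii) The condition in Lemma \ref{lem:indep}(i) forces the covariances of each label with the others to sum to zero. It therefore excludes the positive spatial dependence modeled by \citet{wang2026}. Whether an approximate form of \eqref{eqn:key} controls the loss from ranking in that setting remains to be studied.

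\appendix

\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:dice}}
\label{sec:proof_dice}

\begin{proof}
Let $F(A) = \E\big(\dice(A, \mb{Y}) \mid \mb{X} = \mb{x}\big)$. There are finitely many masks, so taking the first maximizer of $F$ in a fixed order defines a measurable rule. Hence a rule is optimal if and only if its mask maximizes $F$ for almost every $\mb{x}$.

Condition on $\mb{X} = \mb{x}$, and take $\Gamma = \|\mb{Y}\|_1$ and $\Gamma_{-j} = \Gamma - Y_j$. Since $Y_j$ is independent of $\Gamma_{-j}$, we have $G(t) := \E(t^\Gamma) = \big(1 - (1-t)p_j\big)\E(t^{\Gamma_{-j}})$. For a mask $A$ of size $\tau$,
\begin{align}
F(A) - \E\Big( \frac{\gamma}{\tau + \gamma + \Gamma} \Big)
&= \sum_{j \in A} \E\Big( \frac{2p_j}{\tau + \gamma + 1 + \Gamma_{-j}} \Big) \label{eqn:first} \\
&= \int_0^1 2t^{\tau + \gamma} G(t) \sum_{j \in A} \frac{p_j}{1 - (1-t)p_j}\, dt, \label{eqn:second}
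\end{align}
where \eqref{eqn:first} conditions the $j$-th term of the score on $Y_j$, and \eqref{eqn:second} uses $1/(b+1) = \int_0^1 t^b\,dt$ with $b = \tau + \gamma + \Gamma_{-j}$.

For each $t \in (0,1)$, we have $G(t) > 0$, and $u \mapsto u/(1 - (1-t)u)$ is strictly increasing on $[0,1]$. By \eqref{eqn:second}, the maximizers of $F$ among masks of size $\tau$ are therefore exactly the top sets. By \eqref{eqn:first}, their common value is $\pi_\tau$. Maximizing over $\tau$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:indep}}

\begin{proof}
(i) The derivation of \eqref{eqn:first} and \eqref{eqn:second} used only the independence of $Y_j$ and $\Gamma_{-j}$. It remains to check that $\Gamma = \|\mb{Y}\|_1$ and $\Gamma_{-j} = \Gamma - Y_j$ still have the Poisson-binomial laws appearing in \eqref{eqn:criterion}. For $0 < t \leq 1$,
\[
G'(t) = \sum_{j=1}^d \E\big( Y_j t^{\Gamma_{-j}} \big) = G(t) \sum_{j=1}^d \frac{p_j}{1 - (1-t)p_j}.
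\]
As $G(1) = 1$, integrating $G'/G$ gives $G(t) = \prod_{k} \big(1 - (1-t)p_k\big)$. Dividing by the $j$-th factor gives $\E(t^{\Gamma_{-j}}) = \prod_{k \neq j} \big(1 - (1-t)p_k\big)$, as required.

(ii) Let $\mb{X}$ be constant and $d = 4$, and start from independent labels with distinct means in $(0,1)$. For a small $\epsilon > 0$, add $\epsilon$ to the probabilities of $1100$ and $0011$, and subtract $\epsilon$ from those of $1010$ and $0101$. All four vectors have sum $2$, and each coordinate equals $1$ in exactly one vector of each pair. So the law of every $(Y_j, \Gamma)$ is unchanged. Thus the condition in (i) holds and every $s_j$ is unchanged, while $\operatorname{Cov}(Y_1, Y_2) = \epsilon$. For the pixels $1$ and $2$, however, the right side of \eqref{eqn:exchange} changes by
\[
\epsilon\, (p_1 - p_2) \big( g(0) - 2g(1) + g(2) \big), \qquad g(r) = \frac{2}{\tau + \gamma + 1 + r}.
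\]
This is nonzero because $g$ is strictly convex.

(iii) Let $\mb{X}$ be constant, $d = 3$ and $\gamma = 0$, and let $\mb{Y}$ have the law
\[
\begin{array}{c|cccccccc}
\mb{y} & 000 & 100 & 010 & 001 & 110 & 101 & 011 & 111 \\ \hline
1000\, \PP(\mb{Y} = \mb{y}) & 245 & 315 & 51 & 14 & 189 & 126 & 60 & 0
\end{array}
\]
Then $\mb{p} = (0.63, 0.3, 0.2)$ and $\E(Y_i Y_j) = p_i p_j$ for $i \neq j$, so the labels are pairwise independent. The criterion \eqref{eqn:criterion} takes the values
\[
(\pi_0, \pi_1, \pi_2, \pi_3) = (0.2072\,\kappa,\ 0.5313,\ 0.53104,\ 0.49378),
\]
and hence selects the mask $\{1\}$. But $F(\{1\}) = 0.525 < 0.526 = F(\{1,2\})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}
\label{sec:proof_risk}

\begin{proof}
Let $U_1, \dots, U_d$ be independent and uniform on $(0,1)$. For $\mb{r} \in [0,1]^d$, put $Y_j^{\mb{r}} = \mb{1}(U_j \leq r_j)$ and $F_{\mb{r}}(A) = \E\big(\dice(A, \mb{Y}^{\mb{r}})\big)$. Fix $\mb{x}$, and write $\mb{p} = \mb{p}(\mb{x})$ and $\mb{q} = \widehat{\mb{q}}(\mb{x})$. By Lemma \ref{lem:flip}, every mask $A$ satisfies
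\[
|F_{\mb{p}}(A) - F_{\mb{q}}(A)| \leq \frac{\E\|\mb{Y}^{\mb{p}} - \mb{Y}^{\mb{q}}\|_1}{1+\gamma} = \frac{\|\mb{p} - \mb{q}\|_1}{1+\gamma} =: \eta.
\]
The RankDice mask $\widehat{A}$ maximizes $F_{\mb{q}}$, by Theorem \ref{thm:dice} applied to the labels $\mb{Y}^{\mb{q}}$. Therefore, for every $A$,
\[
F_{\mb{p}}(A) \leq F_{\mb{q}}(A) + \eta \leq F_{\mb{q}}(\widehat{A}) + \eta \leq F_{\mb{p}}(\widehat{A}) + 2\eta.
\]
Taking $A = I(\bd^*(\mb{x}))$ and averaging over $\mb{x}$ gives the bound.

Now let $d = 1$, with $\gamma > 0$ or $\kappa = 1$. Then $F_r(\emptyset) = 1 - r/(1+\gamma)$ and $F_r(\{1\}) = 1 - (1-r)/(1+\gamma)$. If $p = 1$ and $q < 1/2$, the plug-in mask is empty and the excess risk is $1/(1+\gamma)$. Its ratio to $|p - q|$ tends to $2/(1+\gamma)$ as $q \uparrow 1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:iou}}

\begin{proof}
As in Appendix \ref{sec:proof_dice}, we condition on $\mb{X} = \mb{x}$ and maximize $F(A) = \E\big(\iou(A, \mb{Y})\big)$. By definition, $F(\emptyset) = \varpi_0$. For $|A| = \tau \geq 1$, the numerator and the denominator of $\iou(A, \mb{Y})$ are independent, so
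\[
F(A) = \Big( \gamma + \sum_{j \in A} p_j \Big) \E\Big( \frac{1}{\tau + \gamma + \Gamma_{-A}} \Big)
= \int_0^1 t^{\tau + \gamma - 1} G(t)\, \frac{\gamma + \sum_{j \in A} p_j}{\prod_{j \in A} \big(1 - (1-t)p_j\big)}\, dt.
\]
Fix $t \in (0,1)$. Among masks of size $\tau$, the top sets are exactly the maximizers of the numerator of the last fraction, and they also minimize its positive denominator. Hence they are exactly the maximizers of $F$ of that size. The middle expression shows that their value is $\varpi_\tau$, and we maximize over $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk_iou}}

\begin{proof}
Lemma \ref{lem:flip} covers both scores, and the two scores coincide when $d = 1$. So Appendix \ref{sec:proof_risk} applies with $\iou$ in place of $\dice$ and Lemma \ref{lem:iou} in place of Theorem \ref{thm:dice}.
\end{proof}

\section{Auxiliary lemma}

The following lemma is used only for the excess risk bounds.

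\begin{lemma}
\label{lem:flip}
Let $S$ be either score in \eqref{eqn:scores}. For every mask $A$ and all $\mb{y}, \mb{y}' \in \{0,1\}^d$,
\[
|S(A, \mb{y}) - S(A, \mb{y}')| \leq \frac{\|\mb{y} - \mb{y}'\|_1}{1+\gamma}.
\]
\end{lemma}

\begin{proof}
For $\gamma = 0$ this holds because $S$ takes values in $[0,1]$. Let $\gamma > 0$. By the triangle inequality and symmetry, we may assume that $\mb{y}$ and $\mb{y}'$ differ at a single pixel, where $\mb{y}'$ agrees with the indicator of $A$. Let $h \geq 1$ be the number of pixels at which $\mb{y}$ disagrees with this indicator, and let $N \geq h + \gamma$ be the denominator of $S(A, \mb{y})$. Then $S(A, \mb{y}) = 1 - h/N$ and $S(A, \mb{y}') = 1 - (h-1)/N'$, where $|N' - N| \leq 1$. Consequently,
\[
0 \leq \frac{h}{N} - \frac{h-1}{N-1} \leq S(A, \mb{y}') - S(A, \mb{y}) \leq \frac{h}{N} - \frac{h-1}{N+1} = \frac{N + h}{N(N+1)}.
\]
The last fraction is at most $1/(1+\gamma)$, since
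\[
(N+h)(1+\gamma) \leq (N+h)(N+1-h) = N(N+1) - h(h-1). \qedhere
\]
\end{proof}

\end{document}
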